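# Multiplier Conditions for Robust Complex Fractional Programming over Reciprocal Networks: A Logarithmic Bound and an Unbounded Gap

Claude

*Autonomous unpublished manuscript*

**Abstract** We study nondifferentiable complex fractional programs whose data are responses of a linear reciprocal network. The decision variable is the excitation, and $m$ parameters of the network vary independently in complex discs. Assigning one multiplier to each parameter gives the standard semidefinite sufficient conditions for robust feasibility and for bounds on the robust value. We prove that these conditions become necessary when the radius of uncertainty is divided by $C\ln(m+1)$, with $C$ an absolute constant. In particular, they determine the radius of robust feasibility within this factor. We also prove that no constant factor is possible: the loss can be of order at least $\sqrt{\ln m/\ln\ln m}$, although the conditions are exact for driving-point responses. The exact order between the two bounds is left open.

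**Keywords** Uncertain complex fractional programming · Robust counterpart · Reciprocal network · Radius of robust feasibility · Structured singular value

**Mathematics Subject Classification** 90C17 · 90C32 · 90C22 · 32U05

## 1 Introduction

Mathematical programming in complex space began with Levinson [12], and its fractional and minimax versions were developed in [5,11], among other works. Chen et al. [4] introduced a nondifferentiable complex fractional program with uncertain data, motivated in part by the currents and voltages of electrical networks. Their necessary optimality conditions refer to worst-case parameters, which must first be found. They proposed sufficient conditions, the robust radius and algorithms as subjects for further work.

For a network, finding the worst case is the main difficulty, because the responses are rational functions of the uncertain admittances. The usual remedy is to attach a multiplier to each uncertain parameter. This produces a linear matrix inequality that implies the robust constraint [2,8]. Its quality is measured by the factor by which the uncertainty set must be shrunk to make the converse true.

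For affine dependence on the parameters, Ben-Tal et al. [3] bounded such factors by absolute constants. For rational dependence, the question concerns the gap between Doyle's structured singular value and its upper bound [7]. There is no gap for up to three independent complex blocks [7,15], but exact computation is NP-hard in general [17]. The published general bounds known to us grow as a power of the number of parameters (see Megretski [13]), and Treil [18] proved that the gap is unbounded.

Networks of resistors, inductors, capacitors and transformers are reciprocal, so their matrices are complex symmetric. For symmetric matrices the gap vanishes [19]. This settles well-posedness, and also driving-point responses, which are measured where the source is applied. It does not settle transfer responses, since a source and a measurement at different places destroy the symmetry. A fractional program that compares two measurements generally involves transfer responses.

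Let $\Gamma_m$ be the worst factor over all responses of all reciprocal networks with $m$ independent complex parameters in discs (Definition 3.1). We prove that there are absolute constants $c,C>0$ with

$$c\sqrt{\frac{\ln m}{\ln\ln m}}\ \le\ \Gamma_m\ \le\ C\ln m,\qquad m\ge3. \tag{1}$$

The upper bound needs no assumption on the topology, the attenuation or the size of the uncertainty. The lower bound shows that separating one measurement from the source already makes the loss unbounded. To our knowledge, both bounds are new.

Section 2 states the problem and collects tools. Section 3 gives the multiplier reformulation. The two bounds in (1) are proved in Sects. 4 and 5. Section 6 derives robust optimality conditions and estimates of the robust radius.

## 2 Preliminaries

We write $M^\top$ for the transpose, $M^H$ for the conjugate transpose, and $\|\cdot\|$ for the Euclidean norm and the induced matrix norm. The vector of ones is $\mathbf 1$, and $e_i$ is the $i$th unit vector. For $\delta\in\mathbb C^m$ we put $\Delta=\operatorname{diag}(\delta)$. The uncertainty set of radius $r>0$ is

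$$U_r=\{\delta\in\mathbb C^m:|\delta_i|\le r,\ i=1,\dots,m\}.$$

A *network* with excitation $z\in\mathbb C^n$ is a system

$$x=Ez+Mp,\qquad p=\Delta x,$$

where $M\in\mathbb C^{m\times m}$ and $E\in\mathbb C^{m\times n}$. It is *reciprocal* if $M^\top=M$. It is *well posed* on $U_r$ if $I-M\Delta$ is invertible for all $\delta\in U_r$. A *response* is a function

$$\ell(z,\delta)=d_\ell(z)+c_\ell^\top\Delta(I-M\Delta)^{-1}Ez,$$

where $d_\ell$ is affine and $c_\ell\in\mathbb C^m$.

For example, let a circuit at a fixed frequency have the nodal admittance matrix $Y_0-P\Delta P^\top$. Here $Y_0=Y_0^\top$ is invertible, and the columns of $P$ are scaled incidence vectors of the uncertain branches. If $z$ is the vector of injected currents, then every linear combination of node voltages is a response, with $M=P^\top Y_0^{-1}P$ and $E=P^\top Y_0^{-1}$.

We consider the problem of [4] with network data:

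$$\min_z\ \frac{\operatorname{Re}[f(z,\delta)+(z^HAz)^{1/2}]}{\operatorname{Re}[g(z,\delta)-(z^HBz)^{1/2}]}\quad\text{subject to}\quad -h(z,\delta)\in S. \tag{UCFP}$$

The matrices $A,B$ are Hermitian positive semidefinite, and $S=\{\xi:\operatorname{Re}(K\xi)\ge0\}$ is a polyhedral cone. The functions $f$, $g$ and the components of $h$ are responses of one reciprocal network, so the numerator and denominator share their uncertain parameters. We denote the components of $Kh$ by $h_j$.

The robust feasible set $F(r)$ consists of the points $z$ at which, for all $\delta\in U_r$, the constraint holds and the denominator is positive. We put $F(r)=\emptyset$ if the network is not well posed on $U_r$. The robust counterpart is

$$\min_{z\in F(r)}\ \max_{\delta\in U_r}\ \frac{\operatorname{Re}[f(z,\delta)+(z^HAz)^{1/2}]}{\operatorname{Re}[g(z,\delta)-(z^HBz)^{1/2}]}. \tag{RCFP}$$

As in [4], the numerator is assumed nonnegative at feasible points. For $v\ge0$, let $F(r,v)$ be the set of $z\in F(r)$ at which the maximum is at most $v$. The robust optimal value and the radius of robust feasibility are

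$$v^*(r)=\inf\{v\ge0:F(r,v)\ne\emptyset\},\qquad \varrho^*=\sup\{r>0:F(r)\ne\emptyset\},$$

with $\inf\emptyset=+\infty$ and $\sup\emptyset=0$.

**Lemma 2.1** (cf. [19]) *A reciprocal network is well posed on $U_r$ if and only if $r\|M\|<1$.*

*Proof* Sufficiency is clear. If $M\ne0$, the Takagi factorization [9] gives $w\ne0$ with $Mw=\|M\|\bar w$. Put $\delta_i=w_i/(\|M\|\bar w_i)$ if $w_i\ne0$, and $\delta_i=0$ otherwise. Then $\delta\in U_{1/\|M\|}$ and $\Delta Mw=w$. □

For any square matrix $M$ and vectors $b,c$, we use the notation

$$x(\delta)=(I-M\Delta)^{-1}b,\qquad y(\delta)=(I-M^\top\Delta)^{-1}c,$$

$$N(\delta)=(I-M\Delta)^{-1}M=M(I-\Delta M)^{-1},\qquad T(\delta)=c^\top\Delta x(\delta).$$

Wherever the inverses exist, direct multiplication gives

$$x(\delta)-x(\delta')=N(\delta)(\Delta-\Delta')x(\delta'),\qquad y(\delta)-y(\delta')=N(\delta)^\top(\Delta-\Delta')y(\delta'), \tag{2}$$

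$$T(\delta)-T(\delta')=y(\delta')^\top(\Delta-\Delta')x(\delta). \tag{3}$$

In particular, $\partial T/\partial\delta_i=x_iy_i$.

Recall that the logarithm of the norm of a holomorphic matrix function is plurisubharmonic. Also, a finite plurisubharmonic function that depends only on the real parts of its variables is convex. We need the following case of Kiselman's minimum principle.

**Lemma 2.2** [10] *Let $\Omega$ be an open polydisc. Let $u(\delta,w)$ be plurisubharmonic on $\Omega\times\mathbb C^l$ and independent of $\operatorname{Im}w$. Then $\inf_wu(\cdot,w)$ is plurisubharmonic on $\Omega$ or identically $-\infty$.*

The next estimate is a standard consequence of potential theory.

**Lemma 2.3** *There is an absolute constant $c_0\ge1$ with the following property. If $X$ is holomorphic on $\{|\zeta|<2\}$, $|X|\le1$, $\zeta_0\in\{-1,1\}$ and $X(\zeta_0)\ne0$, then*

$$\frac12\int_{-1}^1\ln\frac1{|X(t)|}\,dt\le c_0\ln\frac1{|X(\zeta_0)|}.$$

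*Proof* By the Riesz decomposition [16], $-\ln|X|$ is the sum of a nonnegative harmonic function and an integral of Green functions $G(\cdot,a)$ of the disc against a positive measure. It suffices to prove the inequality for each of these functions with a uniform constant.

For the harmonic part, and for $G(\cdot,a)$ with $|a|\ge3/2$, apply Harnack's inequality in $\{|\zeta|<3/2\}$. For $|a|\le3/2$, the integrals $\int_{-1}^1G(t,a)\,dt$ are uniformly bounded, and $G(\zeta_0,a)$ is bounded away from zero. □

## 3 Multiplier Reformulation of (RCFP)

Let $M^\top=M$ and $r\|M\|<1$. Define the worst-case value

$$\varphi(r;b,c)=\max_{\delta\in U_r}\operatorname{Re}T(\delta).$$

It is nonnegative, since $T(0)=0$. Let $\psi(r;b,c)$ be the infimum of all $t$ for which there are multipliers $\lambda_1,\dots,\lambda_m>0$ with

$$\operatorname{Re}(\bar p_0\,c^\top p)+\sum_{i=1}^m\lambda_i\big(r^2|(p_0b+Mp)_i|^2-|p_i|^2\big)\le t|p_0|^2\qquad\forall(p_0,p)\in\mathbb C\times\mathbb C^m. \tag{4}$$

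In view of Lemma 2.1, we put $\varphi=\psi=+\infty$ when $r\|M\|\ge1$. Both functions are nondecreasing in $r$. We omit $b,c$ when they are fixed.

**Definition 3.1** The number $\Gamma_m$ is the infimum of all $\kappa\ge1$ such that $\psi(r;b,c)\le\varphi(\kappa r;b,c)$ for every symmetric $M\in\mathbb C^{m\times m}$, all $b,c\in\mathbb C^m$ and all $r>0$.

The following facts are essentially known; compare [8] for (a) and (b), and [19] for (c).

**Proposition 3.1** *Let $M^\top=M$ and $r\|M\|<1$.*

(a) *$\varphi(r)\le\psi(r)$.*

(b) *With $\Sigma=\operatorname{diag}(\lambda)^{-1}$, condition (4) is equivalent to the following inequality, which is linear in $(t,b,\Sigma)$:*

$$\begin{pmatrix}t&-\frac12c^\top\Sigma&rb^H\\ -\frac12\Sigma\bar c&\Sigma&r\Sigma M^H\\ rb&rM\Sigma&\Sigma\end{pmatrix}\succeq0. \tag{5}$$

(c) *In the driving-point case $c=b$, one has $\psi(r)=\varphi(r)$.*

*Proof* (a) Substitute $p_0=1$ and $p=\Delta x(\delta)$ into (4).

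(b) Take the Schur complement of the last diagonal block of (5), and evaluate its quadratic form at $(p_0,\Sigma^{-1}p)$.

(c) Let $t>\varphi(r)$. For large $s>0$ we have $|T+s-t|<s$ on $U_r$. The symmetric matrix

$$\widehat M=\begin{pmatrix}(s-t)/s&\sqrt{r/s}\,b^\top\\ \sqrt{r/s}\,b&rM\end{pmatrix}$$

satisfies

$$\det\big(I-\widehat M\operatorname{diag}(\delta_0,\delta)\big)=\det(I-rM\Delta)\Big(1-\delta_0\frac{T(r\delta)+s-t}{s}\Big)\ne0$$

on the closed unit polydisc. Hence $\|\widehat M\|<1$ by Lemma 2.1. Applying $\widehat M$ to $(p_0,p/\sqrt{rs})$ gives

$$|(s-t)p_0+b^\top p|^2+\frac sr\big(r^2\|p_0b+Mp\|^2-\|p\|^2\big)\le s^2|p_0|^2.$$

Since $|w|^2\ge2s\operatorname{Re}(\bar p_0w)-s^2|p_0|^2$ for all $w\in\mathbb C$, condition (4) holds with $\lambda_i=1/(2r)$. □

For a response $\ell$, put $\varphi_\ell(r,z)=\operatorname{Re}d_\ell(z)+\varphi(r;Ez,c_\ell)$, and define $\psi_\ell$ likewise. By the parametric transformation of Dinkelbach [6], $z\in F(r,v)$ if and only if

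$$\varphi_{h_j}(r,z)\le0\ \ \forall j,\qquad \varphi_{-g}(r,z)+(z^HBz)^{1/2}<0, \tag{6}$$

$$\varphi_{f-vg}(r,z)+(z^HAz)^{1/2}+v(z^HBz)^{1/2}\le0. \tag{7}$$

Condition (6) alone describes $F(r)$.

Replacing $\varphi$ by $\psi$ defines sets $\widehat F(r)$ and $\widehat F(r,v)$, and hence a value $\hat v(r)$ and a radius $\hat\varrho$. By (5), these sets are convex. For fixed $r$ and $v$, strict feasibility of their defining inequalities is a semidefinite feasibility problem of polynomial size.

## 4 A Logarithmic Upper Bound

Put

$$\Theta=2(5m)^{2c_0},\qquad \kappa_m=64\ln(7m\Theta).$$

Thus $\kappa_m\le C\ln(m+1)$ for an absolute constant $C$.

A bound on $T$ controls the product $x_j(\delta)y_j(\delta)$ in a common scenario $\delta$. The first lemma shows that the two factors can be maximized in different scenarios at a cost polynomial in $m$. The cost is independent of how strongly the network attenuates the signal.

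**Lemma 4.1** *Let $\|M\|\le1/6$, and put $\alpha_j=\max_{U_1}|x_j|$ and $\beta_j=\max_{U_1}|y_j|$. Then, for every $d\in\mathbb C$,*

$$\alpha_j\beta_j\le\Theta\max_{U_1}|d+T|,\qquad j=1,\dots,m. \tag{8}$$

*Moreover,*

$$|N_{ij}(\delta)|\,\alpha_j\le\Theta\alpha_i\qquad\text{for all } i,j \text{ and all }\delta\in U_1. \tag{9}$$

*Proof* Choose $i$ that maximizes $\alpha_i\beta_i$. We may assume that this product is positive. After rescaling $b$, $c$ and $d$, we have $\alpha_i=\beta_i=1$, and so $\alpha_j\beta_j\le1$ for all $j$. Choose $\delta',\delta''\in U_1$ with $|x_i(\delta')|=|y_i(\delta'')|=1$. For $|\zeta|<2$ define

$$\delta_j(\zeta)=\begin{cases}\delta_j',&\text{if }\alpha_j>2\sqrt m,\\ \delta_j'',&\text{if }\beta_j>2\sqrt m,\\ \frac{1+\zeta}2\delta_j'+\frac{1-\zeta}2\delta_j'',&\text{otherwise.}\end{cases}$$

The first two cases are disjoint. We have $\delta(\zeta)\in U_3$, so $\|N(\delta(\zeta))\|\le1/3$. Also, $\delta(t)\in U_1$ for $t\in[-1,1]$. Put $X(\zeta)=x_i(\delta(\zeta))$ and $Y(\zeta)=y_i(\delta(\zeta))$.

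Consider the $j$th entry of $(\Delta(\zeta)-\Delta')x(\delta')$. It vanishes in the first case. In the second case its modulus is at most $2\alpha_j\le1/\sqrt m$. In the third case its modulus is at most $2\sqrt m\,|1-\zeta|$. By (2),

$$|X(1)|\ge\tfrac23,\qquad |X(\zeta)|\le1+2m\le3m.$$

In the same way, $|Y(-1)|\ge2/3$ and $|Y(\zeta)|\le3m$. Lemma 2.3, applied to $X/(3m)$ and $Y/(3m)$, gives

$$\frac12\int_{-1}^1\ln\frac{9m^2}{|X(t)Y(t)|}\,dt\le2c_0\ln\frac{9m}2.$$

Hence some $\delta\in U_1$ satisfies $|x_i(\delta)y_i(\delta)|\ge(5m)^{-2c_0}$.

Let $\delta^0$ be $\delta$ with its $i$th entry replaced by zero. Since $\|N(\delta)\|\le1/5$, identity (2) and Cauchy's estimate in the variable $\delta_i$ give

$$|x_i(\delta)y_i(\delta)|\le\Big(\frac65\Big)^2|x_i(\delta^0)y_i(\delta^0)|\le2\Big|\frac{\partial T}{\partial\delta_i}(\delta^0)\Big|\le2\max_{U_1}|d+T|.$$

This proves (8).

For (9), fix any $i$ and apply (8) with $c=M^\top e_i$ and $d=b_i$. Then $d+T=x_i$ and $y_j=N_{ij}$. □

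The second lemma turns polynomial bounds into multipliers at a logarithmic cost. Its proof adapts Ahlfors' proof of the Schwarz lemma [1]. For a vector $s$, we write $e^s=\operatorname{diag}(e^{s_i})$.

**Lemma 4.2** *Let $M$ be a square matrix such that $I-M\Delta$ is invertible on $U_1$. Suppose that positive numbers $a_i$ and $\Lambda_i$ satisfy*

$$\big|\big((I-M\Delta)^{-1}a\big)_i\big|<\Lambda_ia_i\qquad\text{for all } i \text{ and all }\delta\in U_1. \tag{10}$$

*Then there are $w_i>0$ such that*

$$\sum_iw_i\frac{|(Mp)_i|^2}{(2\ln\Lambda_i)^2}\le\sum_iw_i|p_i|^2\qquad\text{for all }p. \tag{11}$$

*Proof* Taking $\delta=0$ shows that $k_i:=2\ln\Lambda_i>0$. Put

$$M'=\operatorname{diag}(k)^{-1}M,\qquad \mu=\inf_{s\ \mathrm{real}}\|e^sM'e^{-s}\|.$$

It suffices to prove $\mu\le1$. Indeed, by compactness (10) also holds with $\Lambda_i^\theta$ in place of $\Lambda_i$ for some $\theta\in(0,1)$. The same result then gives $\mu\le\theta<1$, and (11) holds with $w_i=e^{2s_i}$ for a suitable $s$. We may assume $\mu>0$.

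*Step 1: choice of weights.* The function $\ln\|e^sM'e^t\|$ of real vectors $s,t$ is convex. Therefore

$$\Phi(u)=\inf_{s+t=u}\ln\|e^sM'e^t\|$$

is convex. It is nondecreasing in each variable, and it satisfies $\Phi(0)=\ln\mu$ and $\Phi(u+\lambda\mathbf 1)=\Phi(u)+\lambda$. Thus $\Phi$ is finite, and it has a subgradient $\pi$ at zero, which must be a probability vector. Consequently,

$$\ln\|e^sMe^t\|-\pi^\top(s+t)\ge\ln\mu+\sum_i\pi_i\ln k_i\qquad\text{for all real } s,t. \tag{12}$$

Let $s_j,t_j\to-\infty$ for every $j$ with $\pi_j=0$. This shows that (12) holds for the principal submatrix of $M$ on the support of $\pi$. The hypotheses pass to this submatrix by setting the other $\delta_j$ to zero. We use only (12) and the hypotheses below, so we may assume that every $\pi_i$ is positive.

*Step 2: a maximum principle.* On the open unit polydisc define

$$H(\delta)=\inf_{s,t\ \mathrm{real}}\big\{\ln\|e^sN(\delta)e^t\|-\pi^\top(s+t)\big\}.$$

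The norm is unchanged when imaginary parts are added to $s$ and $t$. By Lemma 2.2 and (12), $H$ is plurisubharmonic. It is also bounded above.

Write $x(\delta)=(I-M\Delta)^{-1}a$, and put

$$\sigma_i(\delta)=\ln\frac{\Lambda_i^2a_i^2}{|x_i(\delta)|^2},\qquad G(\delta)=\sum_i\pi_i\ln\frac{1-|\delta_i|^2}{\sigma_i(\delta)},$$

with $G=-\infty$ where some $x_i$ vanishes. By (10), each $\sigma_i$ is bounded below by a positive number. So $H+G$ is upper semicontinuous and tends to $-\infty$ at the boundary. Since $\sigma_i(0)=k_i$, inequality (12) gives $(H+G)(0)\ge\ln\mu$.

Hence $H+G$ attains a finite maximum at an interior point $\delta^*$. No $x_i$ vanishes there, so $G$ is smooth near $\delta^*$. On small circles centered at $\delta^*$ in any complex line, the mean of $H$ is at least $H(\delta^*)$. The mean of $G$ is therefore at most $G(\delta^*)$, and the Levi form of $G$ at $\delta^*$ is negative semidefinite.

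*Step 3: the Levi form.* Each $\sigma_i$ is pluriharmonic near $\delta^*$. By (2), the derivative of $x$ in a direction $\xi$ is $N\operatorname{diag}(x)\xi$. So, at $\delta^*$,

$$\sum_i\pi_i\frac{|(N\operatorname{diag}(x)\xi)_i|^2}{|x_i|^2\sigma_i^2}\le\sum_i\pi_i\frac{|\xi_i|^2}{(1-|\delta_i^*|^2)^2}\qquad\text{for all }\xi.$$

This says that $\|e^sN(\delta^*)e^t\|\le1$ for

$$e^{s_i}=\frac{\sqrt{\pi_i}}{|x_i|\sigma_i},\qquad e^{t_i}=\frac{|x_i|(1-|\delta_i^*|^2)}{\sqrt{\pi_i}}.$$

For these vectors, $\pi^\top(s+t)=G(\delta^*)$. Thus $H(\delta^*)\le-G(\delta^*)$, and

$$\ln\mu\le(H+G)(0)\le(H+G)(\delta^*)\le0.\qquad\square$$

**Theorem 4.1** *For every symmetric $M\in\mathbb C^{m\times m}$, all $b,c\in\mathbb C^m$ and all $r>0$,*

$$\varphi(r)\le\psi(r)\le\varphi(\kappa_mr).$$

*Proof* By Proposition 3.1(a), only the second inequality needs proof. Put $R=\kappa_mr$. We may assume $R\|M\|<1$.

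For $\rho>0$, replacing $(M,c,r)$ by $(\rho M,\rho c,r/\rho)$ changes neither $\varphi$ nor $\psi$. We may therefore assume

$$R=32,\qquad \|M\|<\frac1{32},\qquad r=\frac1{2\ln(7m\Theta)}.$$

Fix $t>\varphi(R)$ and put $\tau=t/15$. For $\delta\in U_1$, the function $\zeta\mapsto T(\zeta\delta)$ vanishes at zero, and its real part is at most $t$ for $|\zeta|\le32$. The Borel–Carathéodory inequality gives $|T(\delta)|\le2t/31\le\tau$.

Let $a_j=\alpha_j+\varepsilon$ with $\varepsilon>0$ small. Lemma 4.1 and the bound $|N_{ij}|\le1$ give

$$|x_j|\le a_j,\qquad |y_j|a_j\le2\Theta\tau,\qquad |N_{ij}|a_j\le\Theta a_i\qquad\text{on }U_1. \tag{13}$$

Add an index $0$, put $a_0=m\Theta$, and consider

$$\widehat M=\begin{pmatrix}0&c^\top/(2\tau)\\ b&M\end{pmatrix}.$$

For $|\delta_0|\le1$ and $\delta\in U_1$, the system $\big(I-\widehat M\operatorname{diag}(\delta_0,\delta)\big)(u_0,u)=(a_0,a)$ is equivalent to

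$$u=a+N\Delta a+\delta_0u_0x,\qquad \Big(1-\frac{\delta_0T}{2\tau}\Big)u_0=a_0+\frac{y^\top\Delta a}{2\tau}.$$

Since $|T|\le\tau$, the solution is unique, so the matrix of the system is invertible. By (13),

$$|u_0|\le4a_0,\qquad |u_i|\le(1+5m\Theta)a_i.$$

Apply Lemma 4.2 to $\widehat M$ with $\Lambda_0=5$ and $\Lambda_i=7m\Theta$ for $i\ge1$, and normalize $w_0=1$. Put $t'=4\tau\ln5$, which is less than $t$. We obtain

$$\frac{|c^\top p|^2}{t'^2}+\sum_{i=1}^mw_i\big(r^2|(p_0b+Mp)_i|^2-|p_i|^2\big)\le|p_0|^2.$$

Multiply by $t'/2$ and use

$$\operatorname{Re}(\bar p_0c^\top p)\le\frac{t'}2|p_0|^2+\frac{|c^\top p|^2}{2t'}.$$

This yields (4) at the level $t'$, with $\lambda_i=t'w_i/2$. Hence $\psi(r)<t$. Let $t$ decrease to $\varphi(R)$. □

**Remark 4.1** Theorem 4.1 has no smallness hypothesis. By Lemma 2.1, reciprocity makes the bound on $\|M\|$ a consequence of well-posedness. For general matrices, Treil's theorem [18] shows that well-posedness gives no dimension-free bound of this kind, even after diagonal scaling.

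## 5 An Unbounded Gap

We first construct a network without feedback by repeatedly substituting one circuit into itself. Each substitution barely enlarges the set of true responses, but it amplifies a vector-valued signal that the multipliers cannot exclude. We then make the network reciprocal.

**Lemma 5.1** *Let $M^\top=M$ and $r\|M\|<1$. Suppose that a unit vector $\xi\in\mathbb C^2$ and vectors $p_1,\dots,p_m\in\mathbb C^2$ satisfy*

$$\|p_i\|\le r\Big\|b_i\xi+\sum_jM_{ij}p_j\Big\|,\qquad i=1,\dots,m.$$

*Then $\psi(r)\ge\operatorname{Re}\big(\xi^H\sum_ic_ip_i\big)$.*

*Proof* Apply (4) to each of the two coordinates of $(\xi,p_1,\dots,p_m)$, and add the results. □

Fix an odd integer $q=2l+1\ge5$. The symbol $\mathbb E$ denotes the arithmetic mean over a finite index set. On the set $R_q$ of $q$th roots of unity, the functions $\omega^j$ with $-l\le j\le l$ form an orthonormal basis for the mean. Define an operator $V$ by

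$$V\omega^j=\frac{\omega^{j+1}}{j+1},\qquad V\omega^{-j-1}=-\frac{\omega^{-j}}{j+1}\qquad(0\le j<l),\qquad V\omega^l=0.$$

It is a weighted shift, so $\|V\|=1$. On basis functions we have $\mathbb E[\omega^iV\omega^j]=-\mathbb E[\omega^jV\omega^i]$. Hence $V^\top=-V$ as a matrix indexed by $R_q$.

On functions on $\{1,\dots,q\}\times R_q$ define $W$ by

$$(Wp)(1,\cdot)=0,\qquad (Wp)(s,\cdot)=Vp(s-1,\cdot)\quad(2\le s\le q).$$

Order the indices by increasing $s$. Then $W$ is a strictly lower triangular matrix of order $q^2$, and $\|W\|=1$. For $Y\in\mathbb C^{q^2}$ put

$$\mathcal F(Y)=\mathbb E\big[\operatorname{diag}(Y)\big(I-W\operatorname{diag}(Y)\big)^{-1}\mathbf 1\big].$$

**Lemma 5.2** *If $0<\rho\le1/8$ and $\max_i|Y_i|\le\rho$, then $|\mathcal F(Y)|\le\rho+\dfrac1{32q}$.*

*Proof* Products of vectors are entrywise in this proof. Put $t=\mathbb EY$, $Z=Y-t\mathbf 1$ and $\sigma^2=\mathbb E|Z|^2$. Since $|t|^2+\sigma^2\le\rho^2$,

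$$|t|\le\rho-\frac{\sigma^2}{2\rho}\le\rho-4\sigma^2. \tag{14}$$

The vectors $u=(I-tW)^{-1}\mathbf 1$ and $v=(I-tW^\top)^{-1}\mathbf 1$ are

$$u(s,\omega)=\sum_{j=0}^{\min\{l,\,s-1\}}\frac{(t\omega)^j}{j!},\qquad v(s,\omega)=\sum_{j=0}^{\min\{l,\,q-s\}}\frac{(-t\omega)^j}{j!}.$$

Thus $|u|,|v|\le e^{1/8}$ and $\mathbb Eu=1$. In particular, $\mathcal F(t\mathbf 1)=t$.

Let $d(s)=\min\{s-1,q-s\}$, which is at most $l$. As a polynomial in $t\omega$, the product $uv$ agrees with $e^{t\omega}e^{-t\omega}=1$ through degree $d(s)$. Its coefficient of degree $j$ has modulus at most $2^j/j!$. Therefore

$$|uv-1|\le\sum_{j>d(s)}4^{-j}=\frac{4^{-d(s)}}3,\qquad \mathbb E|uv-1|^2\le\frac2{9q}\cdot\frac{16}{15}\le\frac1{4q}. \tag{15}$$

Apply (2) and (3) to the matrix $W$ at the points $Y$ and $t\mathbf 1$. Using $\mathbb EZ=0$, we obtain

$$\mathcal F(Y)=t+\mathbb E[Z(uv-1)]+\mathbb E\big[vZ\cdot(I-W\operatorname{diag}(Y))^{-1}W(Zu)\big].$$

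The last term has modulus at most $\frac87e^{1/4}\sigma^2\le2\sigma^2$. By (14), (15) and the Cauchy–Schwarz inequality,

$$|\mathcal F(Y)|\le\rho-2\sigma^2+\frac{\sigma}{2\sqrt q}\le\rho+\frac1{32q}.\qquad\square$$

Define strictly lower triangular matrices $L_k$ of order $q^{2k}$ by

$$L_0=0,\qquad L_{k+1}=I_{q^2}\otimes L_k+W\otimes\big(q^{-2k}\mathbf 1\mathbf 1^\top\big),$$

and put $T_k(\delta)=\mathbb E[\Delta(I-L_k\Delta)^{-1}\mathbf 1]$.

Let $J(\xi_1,\xi_2)=(-\bar\xi_2,\bar\xi_1)$. This is a conjugate-linear isometry of $\mathbb C^2$ with $J^2=-I$. For $r>0$ and $\xi\in\mathbb C^2$, the triangular system

$$p_i=rJ\big(\xi+(L_kp)_i\big),\qquad p_i\in\mathbb C^2, \tag{16}$$

has a unique solution.

**Lemma 5.3**

(a) *$|T_{2q}|\le1/8$ on $U_{1/16}$.*

(b) *Let $r=\sqrt{2/q}$. The solution of (16) satisfies $\mathbb Ep=\eta_kJ\xi$, where $\eta_k>0$ does not depend on $\xi$. Moreover, $\eta_{2q}\ge(3/2)^q$.*

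*Proof* Split a vector $p$ of length $q^{2k+2}$ into $q^2$ blocks $p^{(j)}$, and let $P_j=\mathbb Ep^{(j)}$. For scalar or vector entries, the $j$th block of $\xi\mathbf 1+L_{k+1}p$ is

$$\big(\xi+(WP)_j\big)\mathbf 1+L_kp^{(j)}. \tag{17}$$

(a) If $p=\Delta(\mathbf 1+L_{k+1}p)$, then (17) gives $P_j=T_k(\delta^{(j)})(1+(WP)_j)$. Hence

$$T_{k+1}(\delta)=\mathcal F\big(T_k(\delta^{(1)}),\dots,T_k(\delta^{(q^2)})\big).$$

Since $T_0(\delta)=\delta$, Lemma 5.2 and induction give $|T_k|\le\frac1{16}+\frac k{32q}$ on $U_{1/16}$ for $k\le2q$.

(b) Clearly $\eta_0=r$. Suppose that the formula for $\mathbb Ep$ holds at level $k$ for all $\xi$, and write $\eta=\eta_k$. By (17), the block means at level $k+1$ solve the triangular system

$$P_j=\eta J\big(\xi+(WP)_j\big).$$

Define $\theta_{-1}=\theta_0=0$ and $\theta_s=\eta+\eta^2\theta_{s-2}$ for $s\ge1$. We claim that

$$P(s,\omega)=\theta_sJ\xi-\eta\theta_{s-1}\bar\omega\,\xi.$$

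Indeed, since $V1=\omega$ and $V\bar\omega=-1$, this function satisfies

$$\xi+(WP)(s,\omega)=(1+\eta\theta_{s-2})\xi+\theta_{s-1}\omega J\xi,$$

and applying $\eta J$ returns $P(s,\omega)$. Taking means, we find

$$\eta_{k+1}=\frac1q\sum_{s=1}^q\theta_s\ge\eta_k+\Big(1-\frac2q\Big)\eta_k^3\ge\eta_k+\frac12\eta_k^3.$$

The sequence is increasing. While $\eta_k\le1$, it satisfies

$$\eta_{k+1}^{-2}\le\frac1{\eta_k^2(1+\eta_k^2)}\le\eta_k^{-2}-\frac12.$$

Since $\eta_0^{-2}=q/2$, this forces $\eta_q>1$. Each later step multiplies $\eta_k$ by at least $3/2$. □

**Theorem 5.1** *Let $q\ge5$ be odd and let $m>q^{4q}$. There are a symmetric matrix $M\in\mathbb C^{m\times m}$ with $\|M\|<1$ and vectors $b,c\in\mathbb C^m$ such that*

$$\max_{U_{1/16}}|T|\le\frac1{100},\qquad \psi\big(\sqrt{2/q}\big)\ge1.$$

*In particular, $\Gamma_m\ge\frac1{16}\sqrt{q/2}$.*

*Proof* Put $\nu=q^{4q}$ and $r=\sqrt{2/q}$. Padding with zeros preserves $T$ and the hypotheses of Lemma 5.1, so we may take $m=\nu+1$. Define

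$$L=\begin{pmatrix}L_{2q}&0\\ \nu^{-1}\mathbf 1^\top&0\end{pmatrix},\qquad b^0=\begin{pmatrix}\mathbf 1\\0\end{pmatrix},\qquad c^0=e_m.$$

The function $T$ of the triple $(L,b^0,c^0)$ is $\delta_mT_{2q}(\delta_1,\dots,\delta_\nu)$. By Lemma 5.3(a), its modulus is at most $1/128$ on $U_{1/16}$.

Fix a unit vector $\xi\in\mathbb C^2$. Put $J_i=J$ for $i\le\nu$ and $J_m=-J$. The real-linear system

$$p_i=rJ_i\big(b_i^0\xi+(Lp)_i\big),\qquad i=1,\dots,m, \tag{18}$$

is triangular and nonsingular. By Lemma 5.3(b), its solution has $p_m=r\eta_{2q}\xi$, where $r\eta_{2q}\ge\sqrt{2/q}\,(3/2)^q>1$.

For $\varepsilon>0$ let $D=\operatorname{diag}(\varepsilon,\varepsilon^2,\dots,\varepsilon^m)$, and put

$$M=DLD^{-1}+(DLD^{-1})^\top,\qquad b=Db^0,\qquad c=D^{-1}c^0.$$

The matrix $M$ is symmetric. Since $L$ is strictly lower triangular, as $\varepsilon\to0$ we have

$$M\to0,\qquad L_\varepsilon:=D^{-1}MD=L+D^{-2}L^\top D^2\to L.$$

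The triples $(M,b,c)$ and $(L_\varepsilon,b^0,c^0)$ have the same function $T$. So, for small $\varepsilon$, we have $\|M\|<1$ and $|T|\le1/100$ on $U_{1/16}$.

For small $\varepsilon$, system (18) with $L_\varepsilon$ in place of $L$ also has a solution with $\operatorname{Re}(\xi^Hp_m)>1$. The vectors $\varepsilon^ip_i$ satisfy the hypotheses of Lemma 5.1 for $(M,b,c)$, and $\sum_ic_i\varepsilon^ip_i=p_m$. Thus $\psi(r)\ge1$.

Finally, $\varphi(\kappa r)\le1/100<\psi(r)$ whenever $\kappa r\le1/16$. This gives the bound on $\Gamma_m$. □

**Corollary 5.1** *The bounds (1) hold.*

*Proof* The upper bound follows from Theorem 4.1. For $m>5^{20}$, let $q$ be the largest odd integer with $q^{4q}<m$. Then $4(q+2)\ln(q+2)\ge\ln m$ and $q+2\le\ln m$. Hence

$$q+2\ge\frac{\ln m}{4\ln\ln m},$$

and Theorem 5.1 gives the lower bound. The remaining values of $m$ are covered by $\Gamma_m\ge1$ after decreasing $c$. □

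**Remark 5.1** Theorem 5.1 differs from Treil's theorem [18], in which the gap occurs in the radius of well-posedness. For reciprocal networks that radius is known exactly by Lemma 2.1. Our construction is modeled on martingale paraproducts. Absorbing the error of each level by strict convexity, as in Lemma 5.2, is a Bellman function argument in the spirit of [14].

**Remark 5.2** Passivity does not remove the gap. Multiplying $b$ and $c$ by a positive number multiplies $\varphi$ and $\psi$ by its square. After such a scaling,

$$\begin{pmatrix}0&0&b^\top\\0&0&c^\top\\b&c&M\end{pmatrix}$$

is a symmetric strict contraction, that is, the scattering matrix of a passive reciprocal multiport. The function $T$ is the transmission between its first two ports when the other ports are terminated with reflection coefficients $\delta_i$.

## 6 Robust Optimality Conditions and Robust Radius of (UCFP)

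We now return to (UCFP) under the assumptions of Sect. 2.

**Theorem 6.1** *Let the data of (UCFP) be responses of a reciprocal network with $m$ uncertain parameters. For all $r>0$ and $v\ge0$,*

$$F(\kappa_mr)\subseteq\widehat F(r)\subseteq F(r),\qquad F(\kappa_mr,v)\subseteq\widehat F(r,v)\subseteq F(r,v). \tag{19}$$

*Consequently, the following assertions hold.*

(a) *$\hat v(r/\kappa_m)\le v^*(r)\le\hat v(r)$ and $\hat\varrho\le\varrho^*\le\kappa_m\hat\varrho$.*

(b) *(Necessary condition) If $z_0$ solves (RCFP) with value $v_0$, then $z_0\in\widehat F(r/\kappa_m,v_0)$, and $\widehat F(r,v)=\emptyset$ for $0\le v<v_0$.*

(c) *(Sufficient condition) Let $\varepsilon\ge0$. If $z_0\in\widehat F(r,v_0)$ and $\hat v(r/\kappa_m)\ge v_0-\varepsilon$, then $z_0$ is a global $\varepsilon$-optimal solution of (RCFP).*

*Proof* Theorem 4.1, with $b=Ez$ and $c=c_\ell$, gives

$$\varphi_\ell(r,z)\le\psi_\ell(r,z)\le\varphi_\ell(\kappa_mr,z)$$

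for every response $\ell$ and every $z$. Applying this to $h_j$, $-g$ and $f-vg$ in (6) and (7) proves (19). Assertions (a) and (b) follow from (19) and the definitions.

In (c), the point $z_0$ lies in $F(r,v_0)$ by (19), and $v^*(r)\ge v_0-\varepsilon$ by (a). □

The factor $\kappa_m$ does not depend on the number of decision variables or constraints. The next result shows that it must depend on $m$.

**Theorem 6.2** *There is an absolute constant $c_1>0$ such that, for all sufficiently large $m$, some instance of (UCFP) over a reciprocal network, with one complex variable and $m$ uncertain parameters, satisfies*

$$\varrho^*\ge c_1\sqrt{\frac{\ln m}{\ln\ln m}}\ \hat\varrho>0.$$

*Proof* Choose $q$ as in Corollary 5.1 and $(M,b,c)$ as in Theorem 5.1. Put $E=b$, $f=g=1$ and $A=B=0$. Impose the constraints

$$\pm\operatorname{Re}(z-1)\le0,\qquad \pm\operatorname{Re}\big(\mathrm i(z-1)\big)\le0,\qquad \operatorname{Re}\big(zT(\delta)-\tfrac12\big)\le0.$$

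The first four force $z=1$. Theorem 5.1 then gives $\varrho^*\ge1/16$ and $\hat\varrho\le\sqrt{2/q}$. Theorem 6.1(a) gives $\hat\varrho>0$. □

**Remark 6.1** In contrast to the local conditions of [4], the conditions in Theorem 6.1 are global and do not require knowledge of a worst-case parameter. They need no constraint qualification and no separate treatment of points where $z^HAz$ or $z^HBz$ vanishes. In exchange, they require network data and involve two different radii.

## 7 Conclusions

For complex fractional programs over reciprocal networks with $m$ independent parameters in discs, the multiplier conditions lose at most a factor $O(\ln m)$ in the radius of uncertainty. They lose nothing for driving-point responses. For transfer responses they can lose a factor of order at least $\sqrt{\ln m/\ln\ln m}$, even when the network is passive.

We have not determined the exact order of $\Gamma_m$. The constants have not been optimized, and the examples of Sect. 5 are very large, so they do not indicate the loss for networks of moderate size. The proof of Theorem 4.1 shows that a bad scenario exists whenever the multiplier conditions fail, at a radius larger by the factor $\kappa_m$, but it does not find that scenario efficiently. Real or repeated uncertain parameters are not covered and deserve a separate study.
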